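# Why Each Parameter Has Its Own Tail Index: Deriving the Noise Model of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient noise (SGN) of trained classifiers has been reported to be $\alpha$-stable, with a different index $\alpha$ for each parameter. This is puzzling, because per-sample gradients usually have finite moments of every order. We derive the observation from the structure of the network. Consider any deep ReLU network with the logistic loss and any finite mixture of log-concave data. Outside a number of batch-size doublings that is bounded uniformly in the weights and the data, the SGN of the parameters whose index is not near zero is close to a stable law. Parameters with different indices are nearly independent. For low-noise Gaussian mixtures we compute each index from the worst margin on the inputs that activate the parameter. In a solvable logistic model trained from zero, we determine how the indices fall during training. We then prove that SGD converges to a stochastic differential equation (SDE) driven by independent Lévy processes with distinct indices. The iterates escape along the heaviest tail, but later than the SDE predicts. With the squared loss, the non-Gaussian regime disappears.

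## 1 Introduction

Deep networks are trained by stochastic gradient descent (SGD), and much of its theory rests on a model of its noise. With learning rate $\eta$ and batch size $B$, one step reads

$$w_{k+1}=w_k-\frac{\eta}{B}\sum_{i=1}^B g(w_k;x_i,y_i)=w_k-\eta\nabla U(w_k)+\eta\zeta_k ,\tag{1}$$

where $g$ is the per-sample gradient, $U$ is the expected loss and $\zeta_k$ is the SGN. Gaussian noise gives escape times governed by the depth of a basin, while $\alpha$-stable noise gives escape times governed by its width [14].

The measurements appear to conflict. Şimşekli et al. [23] reported stable noise. Xie et al. [25, 26] measured parameters separately and found Gaussian noise. Battash and Lindenbaum [1] repeated the per-parameter measurement on *trained* networks, and found stable laws whose index $\alpha_l$ varies with the parameter $l$. They modeled SGD by an SDE with independent symmetric $\alpha_l$-stable ($S\alpha S$) components. They left open why the indices differ and how they change during training.

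A more basic question comes first. On light-tailed data the gradient of a ReLU network has finite variance, so it is unclear why a non-Gaussian stable law should appear at all.

We address all three questions through one observation: on each activation region, the logarithm of the absolute per-sample gradient is a *concave* function of the input. Our contributions are the following.

- We prove that the SGN of a ReLU classifier is approximately stable, with independence across different indices, uniformly over all weights (Theorem 4.1). Theorem C.1 is a one-parameter version for softmax networks.
- We give a formula for the index of each parameter of a deep network on low-noise data (Theorem 4.2), and show that the choice of loss is essential (Proposition 4.3).
- In a solvable model, we compute the indices along the SGD trajectory (Theorem 4.4) and obtain an SDE of the form proposed in [1] as a scaling limit (Theorem 4.5).
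- In the same model, we find the escape direction and the exact exponent of the escape time (Theorem 4.6).

## 2 Related Work

Limit theorems and exit times for SGD with heavy-tailed noise are well developed [3, 11, 18, 24]. These works assume regularly varying gradients. A second line of work derives power laws for the *stationary iterates* from multiplicative noise [7, 12, 13]. That mechanism concerns repeated updates, whereas the noise in [1] is measured at frozen weights. Chmiel et al. [6] found empirically that backpropagated gradients are nearly lognormal.

Stable limits for sums of exponentials of light-tailed variables are known from the random energy model [8]. They were proved by Bovier, Kurkova and Löwe [4] and by Ben Arous, Bogachev and Molchanov [2]; see also [16, 22]. These are the closest mathematical precedents, and the scalar formula $\alpha=\sqrt{2\log B}/\sigma$ for lognormal summands comes from this literature. Levien and GrandPre [17] recently used the random energy model to study gradient flow with softmax pooling.

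The limit theorems in [2, 4, 16] concern one fixed scalar law raised to a growing power. Our first theorem is uniform over weights and data laws, and it describes the joint law of the parameters. To our knowledge, parameter-dependent stable indices have not previously been derived for a neural network.

**Remark.** We allow stable laws to be skewed. A stable law has index $\alpha\in(0,2]$, and it is Gaussian when $\alpha=2$.

## 3 Framework

The data $(x,y)\in\mathbb R^d\times\{\pm1\}$ come from a mixture of $N_c$ clusters. Cluster $c$ has a label $y_c$ and a log-concave input law $P_c$. That is,
$$P_c(\vartheta A+(1-\vartheta)A')\ge P_c(A)^\vartheta P_c(A')^{1-\vartheta}$$
for convex $A,A'$ and $\vartheta\in(0,1)$. Examples are Gaussians, possibly degenerate, and uniform laws on convex bodies. A batch consists of $B$ independent samples.

The network $f(x;w)$ is built from affine maps and $N_u$ ReLU units and has $N$ parameters. Any depth, convolutions and skip connections are allowed. For the loss $\log(1+e^{-yf})$, backpropagation gives
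$$g_l=-\frac{y\,\partial_lf(x)}{1+e^{yf(x)}} .$$

**Pieces.** Fix the on/off state of every unit. Taken layer by layer, each condition is a half-space, so the inputs with this pattern form a convex set. On this set $f$ and all $\partial_lf$ are affine in $x$. Splitting further by the signs of the $\partial_lf$ gives convex *cells*. A *piece* is the event that the sample comes from a given cluster and lies in a given cell. There are at most $K=N_c2^{N_u}3^N$ pieces, and on piece $j$,

$$g_l=\frac{s_{jl}\,h_{jl}(x)}{1+e^{yf(x)}},\qquad s_{jl}\in\{0,\pm1\},\quad h_{jl}\text{ affine and positive.}\tag{2}$$

### 3.1 Scale and index of a parameter

Define
$$T_l(t)=P(|g_l|>e^t),\qquad Q_l(t)=\mathbb E\min(g_l^2e^{-2t},1).$$
The *slope* of a positive function $Q$ is the right derivative of $-\log Q$. Differentiation shows that the slope of $Q_l$ is $2(1-T_l/Q_l)\in[0,2]$.

If $B\,P(g_l\ne0)>1$, there is a unique $t_l=t_l(B)$ with $BQ_l(t_l)=1$. The *scale* of parameter $l$ is $a_l=e^{t_l}$, the classical normalization for a sum of $B$ terms. Its *index* is the slope at $t_l$:

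$$\alpha_l(B)=2\big(1-B\,P(|g_l|>a_l)\big).\tag{3}$$

If $B\,P(g_l\ne0)\le1$, we set $\alpha_l(B)=0$. With $\chi(z)=\max(-1,\min(z,1))$, the *normalized noise* is
$$\hat\zeta_l=\sum_{i=1}^B\Big(\frac{g_l(x_i,y_i)}{a_l}-\mathbb E\,\chi\Big(\frac{g_l}{a_l}\Big)\Big).$$
It is an affine function of the $l$-th coordinate of the SGN.

### 3.2 The index changes only a bounded amount

Let $T_{jl}$ and $Q_{jl}$ be the contributions of piece $j$ to $T_l$ and $Q_l$.

**Lemma 3.1.** *The functions $T_{jl}$ and $Q_{jl}$ are log-concave. Unless $Q_{jl}\equiv0$, it is positive and has slope $2(1-T_{jl}/Q_{jl})\in[0,2]$.*

The slope of a single piece can therefore only increase. The slope of a sum can also decrease, when a piece with a heavier tail takes over. The next lemma limits how much of this can occur.

**Lemma 3.2.** *Let $Q_1,\dots,Q_K$ be bounded positive log-concave functions with slopes in $[0,2]$. The slope $\kappa$ of $Q=\sum_jQ_j$ has total variation at most $4K$.*

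*Moreover, for each $R\ge1$ there is a union $\mathcal E_R$ of at most $4KR$ intervals of length $4R$ with the following property. Take any sequence of such families with $K$ bounded, $R\to\infty$ and $t_0\notin\mathcal E_R$. Then along a subsequence,*
$$\kappa(t_0)\to\alpha,\qquad Q_j(t_0+t)/Q(t_0)\to c_je^{-\alpha t}\quad\text{for all }j,t,$$
*with $c_j\ge0$ and a single $\alpha\in[0,2]$.*

### 3.3 Block-stable laws

A law on $\mathbb R^\Lambda$ is *block-stable* with indices $\bar\alpha_l\in(0,2]$ if:

1. the groups of coordinates that share an index are mutually independent;
2. each group is jointly stable with that index;
3. the Lévy measure of coordinate $l$ gives mass $(1-\bar\alpha_l/2)z^{-\bar\alpha_l}$ to the complement of $[-z,z]$.

Consider a sequence of data laws, weights and batch sizes $B\to\infty$, with $K$ and $N$ fixed. Parameter $l$ is *regular* with index $\bar\alpha_l$ if
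$$BQ_{jl}(t_l+t)\to c_{jl}e^{-\bar\alpha_lt}\quad\text{for all }j,t,\qquad c_{jl}\ge0 .$$

**Proposition 3.3.** *Suppose that each $l\in\Lambda$ is regular with index $\bar\alpha_l>0$. Then $\alpha_l(B)\to\bar\alpha_l$, the vectors $(\hat\zeta_l)_{l\in\Lambda}$ are tight, and every limit law is block-stable with these indices. A Gaussian coordinate has variance at least $p$ if $P(g_l\ge0)$ and $P(g_l\le0)$ both stay at least $p$.*

The proofs for this section and the next appear in Appendix B.

## 4 Theorems

An *octave* is a range of batch sizes $[2^k,2^{k+1})$.

**Theorem 4.1.** *For every $\epsilon>0$ there is a constant $C=C(K,N,\epsilon)$ such that, for every data law and every weight vector, the following holds for all $B$ outside at most $C$ octaves. Let $\Lambda=\{l:\alpha_l(B)\ge\epsilon\}$. Then $(\hat\zeta_l)_{l\in\Lambda}$ is within Prokhorov distance $\epsilon$ of a block-stable law whose indices differ from the $\alpha_l(B)$ by at most $\epsilon$.*

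Since $C$ does not depend on the weights, the theorem applies at any stage of training with any optimizer. For fixed weights, the central limit theorem eventually gives Gaussian noise. However, this can take arbitrarily many octaves, as the next theorem shows, and Theorem 4.1 describes what happens before then.

To compute the indices, let $P_c=\mathcal N(m_c,\Sigma_c/\beta)$ with $\Sigma_c\succ0$, and let the logit be $\beta f(x;w)$ with $w$ fixed. The Bayes log-odds are also of order $\beta$. Put
$$I_c(x)=\tfrac12(x-m_c)^T\Sigma_c^{-1}(x-m_c).$$
The *active region* $\mathcal A_l$ is the closure of the union of the full-dimensional cells on which $\partial_lf\ne0$. For $b\ge b_l:=\min_c\min_{\mathcal A_l}I_c$, define
$$\phi_l(b)=\min_c\min\{(y_cf(x))_+:x\in\mathcal A_l,\ I_c(x)\le b\},$$
$$\tau_l(b)=\max_{b_l\le b'\le b}\Big[\frac{b-b'}2-\phi_l(b')\Big].$$
Thus $\phi_l(b)$ is the worst margin, cut off at zero, among the inputs that activate parameter $l$ and are within reach of a batch of size $e^{\beta b}$.

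**Theorem 4.2.** *Let $\beta\to\infty$ and $\beta^{-1}\log B\to b$. For all but finitely many $b$, every parameter with $b_l<b$ satisfies*

$$\alpha_l(B)\to\frac1{\tau_l'(b)}=\begin{cases}1/|\phi_l'(b)|&\text{if the maximum defining }\tau_l(b)\text{ is attained at }b'=b,\\ 2&\text{otherwise.}\end{cases}\tag{4}$$

*The normalized noises of these parameters are jointly tight, and every limit law is block-stable with the indices (4).*

Parameters therefore have different indices because they have different active regions, so their noise is dominated by different hard examples.

The formula also shows the effect of growing logits. Suppose $\phi_l'(b)<0$, and replace $f$ by $\theta f$. For small $\theta>0$, the choice $b'=b_l$ beats $b'=b$, and the right side of (4) is $2$. On the other hand, $\phi_l$ is nonincreasing, so $\phi_l(b')-\phi_l(b)\ge c(b-b')$ for some $c>0$. For large $\theta$, the right side of (4) is therefore $1/(\theta|\phi_l'(b)|)$.

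No such regime exists for the squared loss.

**Proposition 4.3.** *Use the loss $\frac12(f-y)^2$, and fix $l$ and $\epsilon\in(0,1)$. For all data laws and weights, and all $B$ outside at most $C(K,\epsilon)$ octaves, either $\alpha_l(B)=0$ or $B\,P(|g_l|>\epsilon a_l)\le\epsilon$.*

The second alternative gives $\alpha_l(B)\ge2-2\epsilon$. As $\epsilon\to0$, it forces all limit laws to be Gaussian.

**A solvable model.** We now follow SGD itself, on logistic regression with $N$ sparse features. A sample has a uniform feature $l$, a uniform label $y$, and the value $x=y\xi$ with $\xi\sim\mathcal N(\mu_l,1/\beta)$. Its logit is $\beta(v_lx+u_l)$, so each feature has a weight and a bias, $w_l=(v_l,u_l)$.

Write $q=(\xi,y)$ and $\rho(m)=1/(1+e^{\beta m})$. SGD on $\beta^{-1}$ times the logistic loss, with weight decay $\lambda$, is

$$w_{l,k+1}=(1-\eta\lambda)w_{l,k}+\frac\eta B\sum_{i:\,l_i=l}q_i\,\rho(w_{l,k}\cdot q_i),\tag{5}$$

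where each batch is fresh. We let $\beta\to\infty$ with
$$\lambda=e^{-\beta\ell},\qquad\eta\le\beta^{-2},\qquad\beta^{-1}\log B\to b,\qquad\beta^{-1}\log(B/\eta)\to\omega .$$
Here $\ell>0$ and $0\le b\le\omega$, and we assume $r:=\sqrt{2(\ell+\omega)}<\min_l\mu_l$. Define
$$\theta_l(s)=\mu_l-\sqrt{\mu_l^2-2s},\qquad\theta_l=\theta_l(\ell)<r .$$

**Theorem 4.4.** *Start (5) at zero, and let $\beta^{-1}\log(\eta k)\to s\in(0,\ell)$. Then $w_{l,k}\to(\theta_l(s),0)$ in probability. If $b>0$, the index (3) of either parameter of feature $l$, evaluated at the current weights, converges in probability to*
$$\min\Big\{2,\ \frac{\sqrt{2b}}{\mu_l-\sqrt{\mu_l^2-2s}}\Big\}.$$

Every index starts at $2$ and is nonincreasing in time. The moment at which it leaves $2$ depends on the feature.

For the last two theorems, assume $r<2\theta_l$ for all $l$, and put
$$\bar\alpha_l=r/\theta_l\in(1,2),\qquad n=\lceil1/(\eta\lambda\beta)\rceil,\qquad M=nB .$$
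Thus $n$ is the relaxation time and $M$ is the number of samples seen in that time. Let $w^*$ minimize the regularized expected loss. Let $a_l$ be the scale of the bias $u_l$ at $w^*$ for batch size $M$, and set $\varepsilon_l=\eta a_l/B$.

**Theorem 4.5.** *We have $\varepsilon_l=M^{-(1-1/\bar\alpha_l)^2+o(1)}$. Start (5) at zero, and let $k_0=\lceil\beta^3\rceil n$. The processes $(w_{l,k_0+\lfloor nt\rfloor}-w_l^*)/\varepsilon_l$ converge jointly, in the Skorokhod $J_1$ topology, to the stationary solution of*

$$dX^l_t=-A_lX^l_t\,dt+\binom{\mu_l-r}{1}dL^{l,+}_t+\binom{\mu_l-r}{-1}dL^{l,-}_t,\tag{6}$$

*where $A_l=\operatorname{diag}\big(\theta_l(\mu_l-\theta_l),\ \theta_l/(\mu_l-\theta_l)\big)$. The $L^{l,\pm}$ are independent mean-zero $\bar\alpha_l$-stable Lévy processes with positive jumps and Lévy tail $\frac12(1-\bar\alpha_l/2)z^{-\bar\alpha_l}$.*

The biases are driven by the independent $S\alpha S$ processes $L^{l,+}-L^{l,-}$. They therefore follow the model of [1], with a quadratic potential and constant noise amplitudes.

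**Theorem 4.6.** *Fix $\gamma$ in the nonempty interval $\big(\omega,\ \min_l(r-\theta_l)^2/2\big)$. Start (5) at $w^*$. Let $\sigma_l$ be the first step with $|w_{l,k}-w_l^*|>e^{-\beta\gamma}$, and put $R_l=e^{-\beta\gamma}/\varepsilon_l$. Then, in probability,*

$$\log\frac{\sigma_l}{n}=(1+o(1))\left[\bar\alpha_l\log R_l+\frac{(\bar\alpha_l\log R_l)^2}{4\log M}\right].\tag{7}$$

*The same formula holds with $\mathbb E\sigma_l$ in place of $\sigma_l$. With probability tending to one, the first feature to exit has the smallest $\bar\alpha_l$.*

This confirms the escape direction predicted in [1]. The stable SDE predicts an exit time of order $nR_l^{\bar\alpha_l}$ [14], which is only the first term of (7). Both terms are of order $\log M$, so the SDE underestimates the exit time by a power of $M$.

## 5 Examples and Relation to Experiments

We report no new experiments. The comparisons in this section are qualitative.

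**Rarely active units have heavier tails.** Take one cluster with $x\sim\mathcal N(0,I_2/\beta)$ and $y=1$. Let $f=w_0+\theta x_1+w_1(x_2-c)_+$ with $\theta,c>0$, evaluated at $w_1=0$ and $w_0>\theta\sqrt{2b}$. For $2b>c^2$, the parameter $w_1$ has $\phi(b)=w_0-\theta\sqrt{2b-c^2}$. Let $\sigma=\theta\sqrt\beta$ be the standard deviation of the logit and $p$ the firing probability of the unit. Then (4) becomes
$$\alpha=\min\Big\{2,\ \frac{\sqrt{2\log(Bp)}}{\sigma}\Big\}+o(1).$$
The output bias $w_0$ obeys the same formula with $p=1$.

**The conflicting measurements.** Small logits give Gaussian noise, as found at random initialization in [25]. Large logits give stable noise, as found after training in [1]. Panigrahi et al. [19] saw Gaussian noise at batch size 4096, non-Gaussian noise at 32, and a transition during training at 256. They doubted that the non-Gaussian law was stable, since stability should persist at larger batches. Approximate stability need not persist, because the index depends on $B$.

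**All index profiles occur.** Given $(\alpha_1,\dots,\alpha_N)\in(1,2)^N$, take $B=1$, $\eta=\beta^{-2}$, $\ell=\frac12$ and $\mu_l=(\alpha_l+1/\alpha_l)/2$. Then $r=1$ and $\theta_l=1/\alpha_l$, so (6) has exactly these indices.

**Learning rate and batch size.** The limit (6) depends on $\eta$ and $B$ only through $\omega$. Lowering $\eta$ and raising $B$ therefore have the same effect, in line with the experiment in [1], and both raise the index. The index $r/\theta_l$ that drives the dynamics is strictly larger than the index $\sqrt{2b}/\theta_l$ of a single batch.

## 6 Conclusions

ReLU activations, the cross-entropy loss and log-concave clusters are enough to produce stable gradient noise with parameter-dependent indices. Infinite variance is not needed. Each index is set by the hardest examples that activate the parameter. In a solvable model, the Lévy-driven SDE is the scaling limit of SGD, although it needs a correction for rare escapes.

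**Limitations and Future Research.** The constant in Theorem 4.1 comes from a compactness argument and depends on the size of the network. The theorem thus gives no numerical guarantee for a particular network, and it makes no claim about indices near zero. We assume fresh samples, and we do not cover attention or normalization layers. Theorems 4.4–4.6 concern a convex model with decoupled features, and the escapes are from shrinking neighborhoods. Extending them to coupled deep networks and to transitions between minima remains open.

## Appendix A: Additional details

We write "w.h.p." for "with probability tending to one". Unnamed positive constants $c,C$ may change from line to line. We use the following classical facts.

**(F1)** A convolution of log-concave functions is log-concave [20].

**(F2)** Suppose finite convex functions $\Phi_n$ converge pointwise to $\Phi$, which is differentiable at $t$. If $t_n\to t$, the one-sided derivatives of $\Phi_n$ at $t_n$ converge to $\Phi'(t)$ [21, Thm. 24.5].

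**(F3)** Let $Y_1,\dots,Y_B$ be i.i.d. vectors whose law depends on $B\to\infty$, and apply $\chi$ coordinatewise. Suppose that $B\,\mathbb EF(Y)\to\int F\,d\nu$ for all bounded continuous $F$ vanishing near $0$, where $\nu$ is a Lévy measure, and that $B\operatorname{Cov}\chi(Y)\to\tilde\Sigma$. Then $\sum_i(Y_i-\mathbb E\chi(Y))$ converges to an infinitely divisible law with Lévy measure $\nu$ and Gaussian covariance $\tilde\Sigma-\int\chi\chi^Td\nu$. The partial sums converge in $J_1$ to the corresponding Lévy process [15, Ch. VII].

**(F4)** A martingale started at $0$, with increments bounded by $D$ and predictable variation at most $V$, reaches modulus $z$ with probability at most $2\exp(-z^2/(2V+2Dz))$ [10].

**(F5)** If the $Z_i$ are independent and the $Z_i'$ are independent copies, then for every constant $m$,
$$P\Big(\Big|\sum_iZ_i-m\Big|>z\Big)\ge\tfrac14P\big(\max_i|Z_i-Z_i'|>2z\big)\qquad\text{[9, §V.5].}$$

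**(F6)** A polynomial $g$ of degree at most two in a log-concave vector satisfies $\mathbb Eg^4\le C_0(\mathbb Eg^2)^2$, with $C_0$ universal [5].

## Appendix B: Proofs

### B.1 Proof of Lemma 3.1

If $s_{jl}\neq0$, then by (2) the function $\log|g_l|=\log h_{jl}-\log(1+e^{yf})$ is concave on the cell. Its superlevel sets $A_t$ are convex and satisfy $\vartheta A_s+(1-\vartheta)A_t\subset A_{\vartheta s+(1-\vartheta)t}$. Hence $T_{jl}$ is log-concave. By (F1), so is
$$Q_{jl}(t)=\int_0^\infty2e^{-2z}\,T_{jl}(t-z)\,dz .$$
Positivity and the slope formula follow from this representation. ∎

### B.2 Proof of Lemma 3.2

Let $\kappa_j$ be the slope of $Q_j$. It is nondecreasing, and $\kappa_j(-\infty)=0$ because $Q_j$ is bounded. With $\pi_j=Q_j/Q$, we have $\kappa=\sum_j\pi_j\kappa_j$ and $\pi_j'=\pi_j(\kappa-\kappa_j)$. Therefore
$$d\kappa=\sum_j\pi_j\,d\kappa_j-\mathcal V\,dt,\qquad\mathcal V=\sum_j\pi_j(\kappa_j-\kappa)^2 .$$
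The first term has total mass at most $2K$, and $\int d\kappa\ge0$. Hence $\int\mathcal V\,dt\le2K$. The measure $\mathcal D=\sum_jd\kappa_j+\mathcal V\,dt$ thus has mass at most $4K$, and it dominates $|d\kappa|$.

Call $t$ bad if $\mathcal D([t-R,t+R])>1/R$. A maximal family of bad points at mutual distances greater than $2R$ has at most $4KR$ members. Let $\mathcal E_R$ be the union of their closed $2R$-neighborhoods. It contains every bad point.

Now let $R\to\infty$ and $t_0\notin\mathcal E_R$. Along a subsequence, $\pi_j(t_0)\to c_j$ and $\kappa_j(t_0)\to\bar\kappa_j$. Each $\kappa_j$ varies by at most $1/R$ on $[t_0-R,t_0+R]$, so
$$Q_j(t_0+t)/Q(t_0)\to c_je^{-\bar\kappa_jt}.$$
Since $\int_{t_0-1}^{t_0+1}\mathcal V\,dt\to0$, all $\bar\kappa_j$ with $c_j>0$ are equal. Their common value is $\lim\kappa(t_0)$. ∎

### B.3 Proof of Proposition 3.3

We pass to subsequences freely, and take the signs $s_{jl}$ to be constant.

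**Step 1: marginals.** If $c_{jl}>0$, then by (F2) the slope of $Q_{jl}$ at $t_l+t$ tends to $\bar\alpha_l$. Lemma 3.1 gives

$$BT_{jl}(t_l+t)\to c_{jl}(1-\bar\alpha_l/2)e^{-\bar\alpha_lt}.\tag{8}$$

This also holds when $c_{jl}=0$, because $T_{jl}\le Q_{jl}$. Put $Y=(g_l/a_l)_{l\in\Lambda}$. Since $\sum_jc_{jl}=1$,

$$BP(|Y_l|>z)\to\Big(1-\frac{\bar\alpha_l}2\Big)z^{-\bar\alpha_l},\qquad B\,\mathbb E[Y_l^2;|Y_l|\le z]\to\frac{\bar\alpha_l}2z^{2-\bar\alpha_l}.\tag{9}$$

In particular, $\alpha_l(B)\to\bar\alpha_l$.

By (9) and $B\,\mathbb E\chi(Y_l)^2=1$, every subsequence has a further subsequence that satisfies (F3). This gives tightness. Let the limit have Lévy measure $\nu$ and Gaussian covariance $\Sigma$.

If $\bar\alpha_l<2$, then (9) gives $\Sigma_{ll}=0$. If $\bar\alpha_l=2$, then $\nu(z_l\ne0)=0$ and $\Sigma_{ll}=1-\lim B(\mathbb E\chi(Y_l))^2$. Under the sign condition, Cauchy–Schwarz for the positive and negative parts gives $B(\mathbb E\chi(Y_l))^2\le1-p$.

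Fix $l$ with $\alpha:=\bar\alpha_l<2$. Steps 2 and 3 show that $\nu$ is $\alpha$-homogeneous on $\{z_l\ne0\}$, meaning that $\nu(tA)=t^{-\alpha}\nu(A)$ there. It suffices to treat one piece $j$ with $c_{jl}>0$.

**Step 2: the affine factors decouple from the size of $g_l$.** Let $V=\log|Y_l|$, which is concave on the cell. For each $k\in\Lambda$ with $s_{jk}\ne0$, put
$$e_k=\mathbb E[h_{jk}\mid j,V>0],\qquad H_k=h_{jk}/e_k .$$
For $v\ge0$, with coordinatewise inequalities, define
$$G(t,v)=\frac{e^{\alpha t}}{c_{jl}(1-\alpha/2)}\,B\,P(j,\ V>t,\ H>v).$$
As in Lemma 3.1, $G$ is jointly log-concave in $(t,v)$. By (8), $G(t,0)\to1$ for every $t$.

Given $j$ and $V>0$, each $H_k$ has mean one and a log-concave survival function $\bar F$ with $\bar F(0)=1$. Let $\delta\in(0,1)$. Then $\bar F(z)\le\bar F(\delta)^{z/\delta}$ for $z\ge\delta$, and integration gives $1\le\delta+\delta/|\log\bar F(\delta)|$. Hence $1-\bar F(\delta)\le\delta/(1-\delta)$. Along a subsequence, the conditional law of $H$ therefore converges to a law $\Gamma$ on the *open* positive orthant.

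For $\vartheta\in(0,1)$ and all $t,t'$, log-concavity gives
$$G(t',\vartheta v)\ge G(t,v)^\vartheta\,G\Big(\frac{t'-\vartheta t}{1-\vartheta},0\Big)^{1-\vartheta},$$
and the last factor tends to one. Taking one of $t,t'$ to be zero, we obtain
$$\liminf G(t,v)\ge\Gamma(H>v/\vartheta)^\vartheta,\qquad\limsup G(t,v)\le\Gamma(H\ge\vartheta v)^{1/\vartheta}.$$
Let $\vartheta\uparrow1$. Then $G(t,v)\to\Gamma(H>v)$ at continuity points, for every $t$. So, on each set $\{V>t\}$, the measure $B\,P(j,(V,H)\in\cdot)$ converges weakly to a fixed multiple of $e^{-\alpha V}dV\otimes\Gamma$.

**Step 3: homogeneity.** By (2), on this piece
$$Y_k=s_{jk}\,r_k\,e^V\,\frac{H_k}{H_l},\qquad r_k=\frac{e_ka_l}{e_la_k},$$
and $Y_k=0$ when $s_{jk}=0$. The deterministic factors $r_k$ are bounded. Otherwise, along a subsequence, $\liminf BP(|Y_k|>z)$ would be at least $c_{jl}(1-\alpha/2)$ for every $z$, contradicting (9).

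We may thus assume $r_k\to\bar r_k<\infty$. The contribution of piece $j$ to $\nu$ on $\{z_l\ne0\}$ is the image of the product measure of Step 2 under
$$(V,H)\mapsto e^V\,(s_{jk}\bar r_kH_k/H_l)_k .$$
This image is $\alpha$-homogeneous.

**Step 4: independence.** Let $\bar\alpha_l\ne\bar\alpha_k$, with both below $2$. The set $A=\{|z_l|>\delta,|z_k|>\delta\}$ has finite measure, and
$$\nu(2A)=2^{-\bar\alpha_l}\nu(A)=2^{-\bar\alpha_k}\nu(A).$$
Hence $\nu(A)=0$. So $\nu$ is a sum of homogeneous measures, each carried by the coordinate subspace of one group. The Gaussian part involves only the group with index $2$. The characteristic function therefore factors into stable blocks. ∎

### B.4 Proof of Theorem 4.1

For each $l$, apply Lemma 3.2 to the nonzero functions $Q_{jl}$. The map $t\mapsto-\log Q_l(t)$ is $2$-Lipschitz. So the values of $\log B$ with $t_l(B)\in\mathcal E_R$ lie in at most $4KR$ intervals of length $8R$. Discard these values for all $l$, and discard all $B\le R$. This affects at most $C(K,N,R)$ octaves.

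If the conclusion failed for every $R$, we would obtain a sequence of counterexamples with $R\to\infty$ and $B$ not discarded. Along a subsequence, $\Lambda$ is constant. By Lemma 3.2, along a further subsequence each $l\in\Lambda$ is regular with index at least $\epsilon$. Proposition 3.3 gives a contradiction. ∎

### B.5 Proof of Theorem 4.2

Fix $l$, and consider a piece $j$ with $Q_{jl}\not\equiv0$. Let $c$ be its cluster and $\mathcal C_j$ the closure of its cell, which has nonempty interior. Put $m(x)=(y_cf(x))_+$.

In the interior, $\beta^{-1}\log|g_l|\to-m$ locally uniformly. On the whole cell, $|g_l|\le C\beta(1+|x|)e^{-\beta m}$. Laplace's method gives, locally uniformly in $t$,
$$-\beta^{-1}\log Q_{jl}(\beta t)\to\Phi_j(t):=\min_{x\in\mathcal C_j}\big[I_c(x)+2(t+m(x))_+\big].$$
For $b\ge b^j:=\min_{\mathcal C_j}I_c$, define
$$\tau^j(b)=\max\{t:\Phi_j(t)\le b\}=\max_{x\in\mathcal C_j,\ I_c(x)\le b}\Big[\frac{b-I_c(x)}2-m(x)\Big].$$
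Then $\tau_l=\max_j\tau^j$, and each $\tau^j$ increases at rate at least $\frac12$.

The functions $\tau^j$ and $\phi_l$ are semialgebraic. After removing finitely many $b$, we may therefore assume that $b\ne b^j$ for all $j$, that those defined at $b$ are smooth near $b$, and that any two $\tau^j$ which agree at $b$ agree near $b$.

Put $t^*=\tau_l(b)$, and call $j$ dominant if $\tau^j(b)=t^*$. For a dominant piece, $\Phi_j$ is locally the inverse of $\tau^j$, so $\Phi_j(t^*)=b$ and $\Phi_j'(t^*)=1/\tau_l'(b)>0$. Every other piece has $\Phi_j(t^*)>b$. It follows that

$$t_l(B)/\beta\to\tau_l(b),\tag{10}$$

and that $BQ_{jl}(t_l+t)\to0$ for the other pieces.

For dominant pieces, Lemma 3.1 and (F2) show that the slope of $Q_{jl}$ at $t_l+t$ tends to $1/\tau_l'(b)$ for every fixed $t$. Thus $l$ is regular with this index along any subsequence on which the weights $BQ_{jl}(t_l)$ converge. Proposition 3.3 now applies.

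If a maximizer in the definition of $\tau_l(b)$ has $b'<b$, then a line of slope $\frac12$ touches $\tau_l$ from below at $b$. If $b'=b$ is a maximizer, then $-\phi_l$ touches $\tau_l$ from below at $b$. This gives the two cases of (4). ∎

The proof is unchanged if the cells are fixed and the affine function $f$ on each cell converges as $\beta\to\infty$. We use this below for model (5).

### B.6 Proof of Proposition 4.3

Let $p_j$ be the probability of piece $j$, and let $m_j=\mathbb E[g_l^2\mid j]$. Take $R>4C_0$. Discard the $O(K\log R)$ octaves in which some $Bp_j$ lies in $(1/R,R)$, and suppose $a_l$ is defined. The pieces with $Bp_j\le1/R$ contribute at most $K/R$ to $BP(|g_l|>\epsilon a_l)$.

On any other piece with $m_j>0$, the gradient is a quadratic polynomial of a log-concave vector. By (F6) and the Paley–Zygmund inequality,
$$1\ge BQ_{jl}(t_l)\ge\frac{Bp_j}{4C_0}\min\Big(\frac{m_j}{2a_l^2},1\Big).$$
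Hence $m_j/a_l^2\le8C_0/(Bp_j)$. Markov's inequality and (F6) give
$$BP(j,|g_l|>\epsilon a_l)\le64C_0^3/(R\epsilon^4).$$
Sum over $j$ and take $R$ large. ∎

### B.7 Proof of Theorem 4.4

In the rest of Appendix B we fix a feature and drop its index. Put $J(v)=v\mu-v^2/2$, so that $J(\theta(s))=s$. Gaussian tilting gives

$$\mathbb E[\psi(\xi)e^{-\beta v\xi}]=e^{-\beta J(v)}\,\mathbb E\psi(\xi-v).\tag{11}$$

Given $r_2\in(r,\mu)$, call a sample *typical* if $|\xi-\mu|\le r_2$. For any $r_1<r_2$, the first $e^{\beta r_1^2/2}$ samples are all typical w.h.p.

For a typical batch and large $\beta$, the Jacobian of the update (5) is symmetric with eigenvalues in $[0,1-\eta\lambda]$, because $\eta\le\beta^{-2}$. Thus

$$\text{the update is }(1-\eta\lambda)\text{-Lipschitz.}\tag{12}$$

Let $w^0$ be the run that omits weight decay and ignores atypical samples. By (12), w.h.p. $|w_k-w^0_k|\le\eta\lambda\sum_{i<k}|w^0_i|$. Since $\eta\lambda k\to0$, it suffices to show that $w^0=(v,u)$ stays bounded w.h.p. and has the stated limit.

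**The bias stays small.** For $w^0$ we have $0\le\Delta v\le2\mu\eta$ and $(\Delta u)^2\le\eta\,\Delta v/(\mu-r_2)$. By symmetry in $y$ and monotonicity of $\rho$, we also have $u\,\mathbb E[\Delta u\mid w]\le0$. Stop when $v>\mu$ or $|u|>\delta$. Optional stopping gives $\mathbb Eu^2\le C\eta$ for the stopped process. So w.h.p. $|u|\le\delta$ until $v$ exceeds $\mu$.

**The weight follows $\theta(s)$.** Use $\frac12e^{-\beta m_+}\le\rho(m)\le e^{-\beta m}$ and (11). For $|u|\le\delta$,
$$\mathbb E[\Delta v\mid w]\le C\eta e^{-\beta(J(v)-\delta)}\quad(0\le v\le\mu),$$
$$\mathbb E[\Delta v\mid w]\ge c\eta e^{-\beta(J(v)+\delta)}\quad(0\le v\le r).$$
Choose $0<v^{(1)}<\theta(s)<v^{(2)}<v^{(3)}<\mu$. Take $\delta$ so small that $J(v^{(1)})+\delta<s<J(v^{(2)})-\delta$.

By the lower bound, the expected time until $v\ge v^{(1)}$ or $|u|>\delta$ is $o(k)$. By the upper bound, the expected total increase before time $k$, from states with $v\in[v^{(2)},v^{(3)}]$ and $|u|\le\delta$, tends to zero. Hence $v_k\in[v^{(1)},v^{(3)}]$ and $|u_k|\le\delta$ w.h.p. This proves the convergence of the weights.

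**The index.** For weights converging to $(v,0)$ with $v>0$, apply B.5 in the variable $\xi$. Pieces with $\xi<0$ are not dominant, because $\sqrt{2b}<\mu$. Both labels give $\phi(b)=v(\mu-\sqrt{2b})$, and so

$$\tau(b)=\begin{cases}-v(\mu-\sqrt{2b}),&\sqrt{2b}\le2v,\\ b/2-v\mu+v^2,&\sqrt{2b}\ge2v.\end{cases}\tag{13}$$

This function is differentiable, with $1/\tau'(b)=\min\{2,\sqrt{2b}/v\}$. Take $v=\theta(s)$. ∎

### B.8 Linearization near the minimum

Write $\alpha=r/\theta$. By strong convexity and symmetry, $w^*=(v^*,0)$, where $N^{-1}\mathbb E[\xi\rho(v^*\xi)]=\lambda v^*$.

Use $\rho(m)=e^{-\beta m}(1-\rho(m))$ and (11). They show that the decreasing function $\mathbb E[\xi\rho(v\xi)]$ is asymptotic to $(\mu-v)e^{-\beta J(v)}$, locally uniformly in $v\in(0,\mu)$. Therefore
$$v^*\to\theta,\qquad N^{-1}e^{-\beta J(v^*)}\sim\lambda\theta/(\mu-\theta).$$
The Hessian at $w^*$ is $H=\lambda I+\beta N^{-1}\mathbb E[qq^T\rho(1-\rho)]$. It is diagonal, and the same computation gives $n\eta H\to A$.

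Equations (10) and (13), with $r^2/2$ in place of $b$, give

$$\beta^{-1}\log a\to-\theta(\mu-r),\qquad\beta^{-1}\log\varepsilon\to-\omega-\theta(\mu-r)=-\tfrac12(r-\theta)^2 .\tag{14}$$

This proves the formula for $\varepsilon$ in Theorem 4.5. It also shows that the interval in Theorem 4.6 is nonempty.

Let $\zeta_k$ be the SGN of batch $k$ evaluated at $w^*$. Define the linear process
$$Y_0=0,\qquad Y_{k+1}=(I-\eta H)Y_k+\eta\zeta_k .$$
For $\omega<\gamma<(r-\theta)^2/2$, put
$$\varrho=e^{-\beta\gamma},\qquad r_\gamma=\mu-(\gamma-\omega)/\theta\in(r,\mu).$$

**Lemma B.1.** *Let $r<r_1<r_\gamma$, start (5) at $w^*$, and write $\delta_k=w_k-w^*$. Then w.h.p., for all $k\le k_1:=\lfloor e^{\beta r_1^2/2}/B\rfloor$,*
$$|\delta_k|\le\varrho,\qquad|\delta_k-Y_k|\le C\beta\varrho^2 .$$

*Proof.* Define typical samples using $r_2\in(r_1,r_\gamma)$. Put $D=(\eta/B)e^{-\beta v^*(\mu-r_2)}$. Both $\varepsilon/D$ and $D/\varrho$ are exponentially small in $\beta$.

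Let $W=(\eta/B)\rho(v^*\xi)\psi(q)$ for samples of our feature, and $W=0$ otherwise, where $|\psi|\le1+|q|^2$. Let $\bar W$ be $W$ restricted to typical samples. Then $|\bar W|\le CD$. By (11) and (14),
$$M\,\mathbb E\bar W^2\le CD^{2-\alpha}M(\eta/B)^\alpha e^{-\beta J(\alpha v^*)}=D^{2-\alpha}\varepsilon^\alpha e^{o(\beta)}=o(D^2),$$

$$M\,\mathbb E|W-\bar W|\le e^{-\beta(r_2-\theta)^2/2+o(\beta)}=o(\varepsilon).\tag{15}$$

Divide time into periods of $n$ steps, and take a predictable sequence of multipliers $|m_i|\le1$. By (F4), the partial sums of $m_i(\bar W_i-\mathbb E\bar W)$ within one period exceed $\beta^2D$ in modulus with probability at most $2e^{-c\beta^2}$. There are $e^{O(\beta)}$ periods before $k_1$, and w.h.p. all their samples are typical. So w.h.p., in every period,

$$\text{the partial sums of }m_i(W_i-\mathbb EW)\text{ have modulus at most }2\beta^2D.\tag{16}$$

Let $\sigma$ be the first $k$ with $|\delta_k|>\varrho$. Let $\hat H_k$ be the regularized Hessian of batch $k$ at $w^*$. For $k<\sigma$, Taylor's formula gives
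$$\delta_{k+1}=(I-\eta H)\delta_k+\eta\zeta_k-\eta(\hat H_k-H)\delta_k+\mathcal R_k .$$
Since $|\rho''|\le\beta^2\rho$ and $|(\log\rho)'|\le\beta$, a typical batch has
$$|\mathcal R_k|\le C\beta^2\varrho^2\,\frac\eta B\sum_i\rho(v^*\xi_i).$$
We use (16) to bound the partial sums of the last three terms within each period.

- For $\eta\zeta_k$, the bound is $C\beta^2D$.
- For the Hessian term, take the coordinates of $\mathbf 1_{k<\sigma}\delta_k/\varrho$ as multipliers. The bound is $C\beta^3D\varrho\le\varrho^2$.
- For $\mathcal R_k$, the sum of $(\eta/B)\rho(v^*\xi_i)$ over a period has mean $O(n\eta\lambda)=O(1/\beta)$. The bound is $C\beta\varrho^2$.

Now consider any recursion $e_{k+1}=(I-\eta H)e_k+d_k$ with $e_0=0$. Suppose the partial sums of $d_k$ within each period have modulus at most $S$. Summation by parts within periods, together with $\|(I-\eta H)^n\|\le1-c$, gives $|e_k|\le CS$.

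Hence $|Y_k|\le C\beta^2D$ and $|\delta_k-Y_k|\le C\beta\varrho^2$ for $k\le\min(\sigma,k_1)$. Both bounds are $o(\varrho)$, so $\sigma>k_1$. ∎

### B.9 Proof of Theorem 4.5

Run (5) from $0$ and from $w^*$ with the same batches. By (12), w.h.p. the two runs differ by at most $Ce^{-\beta^2}=o(\varepsilon)$ on $[k_0,k_0+Tn]$, for each fixed $T$. In Lemma B.1, choose $\gamma>(r-\theta)^2/4$, so that $\beta\varrho^2=o(\varepsilon)$. It therefore suffices to treat the linear process $Y$.

**The driving noise.** Over one period, the sum of $\eta\zeta_k/\varepsilon$ is a centered sum of $M$ independent terms. A sample of our feature contributes $q\rho/a$, where $\rho=\rho(v^*\xi)$.

By B.5 and (13), the bias is regular with index $\alpha$ at batch size $M$. So (9) holds for these terms $\rho/a$, and the two labels contribute equally. By (14), the event $\rho>az$ has the form $\xi<\xi_z$ with $\xi_z\to\mu-r$. Conditionally on this event, $\xi\to\mu-r$ in probability. The limiting jumps thus lie on the rays through $(\mu-r,\pm1)$, with the stated tails.

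Atypical samples are negligible in $L^1$ by (15), and $q$ is bounded on typical samples. Hence (9) excludes a Gaussian part. By log-concavity of the tail, the limit in (9) also implies $MP(\rho>az)\le Cz^{-\alpha'}$ for all $z\ge1$ and large $\beta$, with some $\alpha'>1$. We may therefore center by the mean. Splitting the terms at $\rho=a$ and using Doob's inequality for the small ones gives

$$\mathbb E\max_{k\le n}\Big|\sum_{i<k}\eta\zeta_i/\varepsilon\Big|\le C.\tag{17}$$

By (F3), the partial sums converge to the driving process of (6). Observing them only at the ends of batches does not affect the limit, since $n\to\infty$. Each sample involves only one feature, so the joint Lévy measure is carried by the separate coordinate planes. The limits for different features are thus independent.

**The linear process.** Fix an integer $S$. Since $n\eta H\to A$, summation by parts and the continuous mapping theorem apply to the part of $Y_{k_0+\lfloor nt\rfloor}/\varepsilon$ generated by the noise after step $k_0-Sn$. This part converges to the solution of (6) started from zero at time $-S$. By (17), the rest has expected supremum at most $Ce^{-cS}$. Letting $S\to\infty$ gives the stationary solution. ∎

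### B.10 Proof of Theorem 4.6

We show that $\beta^{-1}\log(B\sigma)\to r_\gamma^2/2$ in probability, and likewise for $\mathbb E\sigma$. Lemma B.1 gives both lower bounds.

For the upper bounds, fix $r_3\in(r_\gamma,\mu)$. A sample has our feature, $y=1$ and $0<\xi<\mu-r_3$ with probability $p=e^{-\beta r_3^2/2+o(\beta)}$. If $|\delta_k|\le\varrho$, such a sample contributes at least
$$e^{-\beta(\omega+\theta(\mu-r_3))+o(\beta)}>4\varrho$$
to the increment of $u$. An independent copy contributes a nonpositive amount with probability at least $\frac12$.

Since $Bp\to0$, (F5) gives $P(|\Delta u|>2\varrho\mid w_k)\ge cBp$. Such a step leaves the ball. Hence $\mathbb E\sigma\le C/(Bp)$. Let $r_3\downarrow r_\gamma$ and apply Markov's inequality.

By (14), $\beta^{-1}\alpha\log R\to r(r_\gamma-r)$, and $\beta^{-1}\log M\to r^2/2$. Formula (7) follows from
$$\tfrac12(r_\gamma^2-r^2)=r(r_\gamma-r)+\tfrac12(r_\gamma-r)^2 .$$

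Finally, $\mu=\ell/\theta+\theta/2$ gives $r_\gamma=(r^2/2-\gamma)/\theta+\theta/2$. This is strictly decreasing in $\theta$ while $\theta^2<r^2-2\gamma$. That range contains every $\theta_l$, because $2\gamma<(r-\theta_l)^2<r^2-\theta_l^2$. So the first feature to exit has the largest $\theta_l$, and hence the smallest $\bar\alpha_l$, w.h.p. ∎

## Appendix C: Additional Theorems

Consider a ReLU network with several logits $f_i$, softmax probabilities $\mathsf p_i$ and the cross-entropy loss. Define
$$g_l=\sum_{i\ne y}\mathsf p_i\,\partial_l(f_i-f_y),\qquad\bar g_l=\sum_{i\ne y}\mathsf p_i\,|\partial_l(f_i-f_y)| .$$
Here $g_l$ is the gradient. Define $Q_l$, $a_l$ and $\alpha_l(B)$ as in Section 3.1, using $\bar g_l$.

**Theorem C.1.** *Fix $\epsilon>0$. There is a constant $C$, depending only on $\epsilon$, $N_c$ and the architecture, such that the following holds for all weights and data laws and all $B$ outside at most $C$ octaves. If $\alpha_l(B)\ge\epsilon$, then the batch sum of $g_l/a_l$, suitably centered, is within Prokhorov distance $\epsilon$ of a stable law whose index is within $\epsilon$ of $\alpha_l(B)$.*

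The stable law may be degenerate if the terms of $g_l$ cancel. No cancellation occurs in the output layer, where $|g_l|=\bar g_l$.

*Proof.* Define the pieces using the signs of the $\partial_l(f_i-f_y)$. Let $G_{ji}$ be the $i$-th term of $\bar g_l$ on piece $j$, and zero elsewhere. The function $\log\mathsf p_i=f_i-\log\sum_ke^{f_k}$ is concave on each cell. So Lemma 3.1 holds for $G_{jF}=\min_{i\in F}G_{ji}$, for every nonempty set $F$ of incorrect classes. The sum of the corresponding functions $Q_{jF}$ is within constant factors of $Q_l$.

Apply Lemma 3.2 to this family and argue as in B.4. It suffices to consider sequences with
$$BQ_{jF}(t_l+t)\to c_{jF}e^{-\alpha t},$$
where $\alpha$ is common to all $j$ and $F$. As in B.3, the tails and truncated second moments of $G_{jF}/a_l$ satisfy (9), with the limits multiplied by $c_{jF}$.

If $\alpha=0$, then $\alpha_l(B)=2B\,\mathbb E[\bar g_l^2/a_l^2;\bar g_l\le a_l]\to0$, which is excluded. If $\alpha=2$, there are no limiting jumps, so $\alpha_l(B)\to2$ and all limits are Gaussian.

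Let $0<\alpha<2$. Then there is no Gaussian part. The function
$$v\mapsto BP\big(G_{ji}>a_le^{v_i}\text{ for all }i\in F\big)$$
is log-concave, and it lies between its values at $(\max_iv_i)\mathbf 1$ and $(\min_iv_i)\mathbf 1$. Along a subsequence, it therefore converges either to zero or to a positive log-concave function $\Psi$ with $\Psi(t\mathbf 1)=\Psi(0)e^{-\alpha t}$.

A finite concave function that is affine on one line is affine, with the same slope, on every parallel line. Hence $\Psi(v+t\mathbf 1)=e^{-\alpha t}\Psi(v)$. These joint tails determine the limiting Lévy measure of the vector $(G_{ji}/a_l)_{j,i}$, which is thus $\alpha$-homogeneous.

By (F3), the centered batch sums of this vector converge to an $\alpha$-stable law. Both $g_l/a_l$ and $\bar g_l/a_l$ are linear functions of the vector, so their limits are $\alpha$-stable as well. Finally, the normalization $BQ_l(t_l)=1$ forces the limiting Lévy tail of $\bar g_l/a_l$ to be $(1-\alpha/2)z^{-\alpha}$. By (3), $\alpha_l(B)\to\alpha$. ∎
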